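\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf The critical depth for stochastic gradient descent\\ in the training of deep neural networks}
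\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic gradient descent cannot train a ReLU network that is too deep for its width.
Cheridito, Jentzen, and Rossmannek proved this for width $W$ and depths beyond roughly $p^{-W(W+1)}$, assuming only that the initial parameters are independent and negative with probability at least $p$.
We determine how far their result can be improved.
Up to a vanishing error, the best risk attainable with $N$ random initializations is $(1-\pi)^N$ times the variance of the target, where $\pi$ is an explicit percolation probability.
It follows that the critical depth is $(1+p)^{-W}p^{-W(W+1)}$.
Far above it, every choice of hyper-parameters with a fixed number of initializations fails.
Far below it, a single suitably initialized trajectory is universally consistent.
The exponent $W^2$ also occurs for ordinary distributions: for Gaussian parameters with mean $\mu>0$ and variance $\sigma^2$, rescaled in the outer layers only, the critical depth is $\exp((1+o(1))\mu^2W^2/(2\sigma^2))$.
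\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are usually fitted by stochastic gradient descent (SGD) from a random starting point, and a run that ends badly is repeated from a new one.
With the ReLU activation, every additional layer adds to the chance of a bad start.
One hidden layer with identically vanishing output makes the network constant and cuts off the gradients of all earlier layers.
The width and the number of restarts therefore limit the depth at which training can succeed.

On the positive side, \cite{JW} shows that SGD converges once the number of restarts is extremely large compared to the size of the network.
For a single trajectory, convergence is known when the width is at least polynomial in the depth; see, e.g., \cite{ALS,CG,ZCZG}.
Much narrower networks are known to be non-constant at initialization.
For symmetric distributions and width $W$, this holds with high probability up to depth $o(2^W)$; see \cite{LSSK,RR}.
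An asymmetric scheme in \cite{LSSK} replaces the base $2$ by a larger, non-explicit number.
For networks with rounded activations, a width logarithmic in the depth has recently been shown to suffice for training; see \cite{ST}.

On the negative side, Cheridito, Jentzen, and Rossmannek \cite{CJR} consider independent initial parameters, each of which is negative with probability at least $p$.
For depth $D$ and hidden widths at most $W$, they show that with probability at least
\begin{equation}\label{eq:CJR}
\big[1-(1-p^{W(W+1)})^{D-2}\big]^N
\end{equation}
all $N$ trajectories consist of constant functions, whatever the step sizes, the batch size, and the number of steps.
Their Theorem 5.3 concludes that SGD fails if $D\ge|\log p|\,W(W+1)p^{-W(W+1)}+2$ and $\log N$ is at most about $Dp^{W(W+1)}$.
Non-convergence results for other optimizers and activations have followed; see \cite{DHJ,DJR}.
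The bound \eqref{eq:CJR} only counts initializations in which every parameter of some layer is negative, so one might expect it to be far from optimal.

We show that it can be improved by a factor $(1+p)^W$ in the depth, and by no more.
Our main result, Theorem~\ref{thm:main}, covers arbitrary architectures.
Here we describe the case of constant width.

Let $(X,Y)$ be a random variable in $[0,1]^d\times[0,1]$.
The target function is given by $\cE(X)=\E[Y|X]$, and the true risk of a function $f$ is $\fL(f)=\E[|f(X)-\cE(X)|^2]$.
The best constant function has risk $V_0=\mathrm{Var}(\cE(X))$.
A \emph{training scheme} $\cS$ consists of an initial distribution with independent coordinates, step sizes, a batch size, and a number of steps.
We run $N$ independent SGD trajectories for the squared loss, training all layers, and return the iterate with the least empirical risk on a fresh batch.
Let $\cV(\cS,N)$ be the expectation of its true risk, truncated at $1$ as in \cite{CJR}; Setting~\ref{set} contains the details.
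For an architecture $a$ and $p\in(0,1)$, put
\begin{equation}\label{eq:Vp}
\cV_p(a,N)=\inf\big\{\cV(\cS,N)\colon\text{every initial parameter is negative with probability at least }p\big\}.
\end{equation}
Finally, let $a(W,D)=(d,W,\dots,W,1)$ be the architecture with $D-1$ hidden layers of width $W$.

\begin{theorem}\label{thm:intro}
Let $p,\eps\in(0,1)$ and define
\begin{equation}\label{eq:Delta}
\Delta_W=(1+p)^{-W}p^{-W(W+1)}.
\end{equation}
Let $W\to\infty$, and let $D\ge5$ and $N\ge1$ depend on $W$.
\begin{enumerate}[\rm(i)]
\item If $N$ is constant and $D/\Delta_W\to c\in[0,\infty]$, then $\cV_p(a(W,D),N)\to(1-e^{-c})^NV_0$.
\item If $N\to\infty$ and $D\ge(1+\eps)\Delta_W\log N$, then $\cV_p(a(W,D),N)\to V_0$.
\item If $N\to\infty$ and $D\le(1-\eps)\Delta_W\log N$, then $\cV_p(a(W,D),N)\to0$.
\end{enumerate}
In each case, the limit is attained by training schemes that do not depend on the distribution of $(X,Y)$.
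\end{theorem}

In particular, if $V_0>0$, a single trajectory can be made to converge if and only if $D=o(\Delta_W)$.
The width needed at depth $D$ is thus $(1+o(1))\sqrt{\log D/|\log p|}$.
This is of smaller order than the logarithmic widths that \cite{LSSK,RR} use merely to keep a symmetrically initialized network non-constant.

The distributions that attain the limits in Theorem~\ref{thm:intro} are very skewed, but the exponent $W^2$ does not depend on this.
Theorem~\ref{thm:fixed} shows that the critical depth is $\exp(\Theta(W^2))$ for every fixed atomless sub-Gaussian distribution with positive mean whose support contains a neighborhood of $0$.
For $\mathcal N(\mu,\sigma^2)$, it identifies the constant in the exponent as $\mu^2/(2\sigma^2)$.

Our positive results have a specific scope.
They use a linear read-out, which Theorem 5.3 of \cite{CJR} permits, and do not cover the clipped read-out in Theorem 1.1 of that paper.
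They require a sign-preserving rescaling of three layers at initialization, and step sizes that depend on the architecture.
We give no useful bound on the number of steps or the batch size.
Since \eqref{eq:CJR} is uniform in all these quantities, this is enough to settle how far it can be improved.

The lower bound rests on the observation that a neuron can only be active if a path of non-negative weights connects it to the first hidden layer or to a non-negative bias.
This iterates the notion of a permanently dead neuron from \cite{SK} and leads to a directed percolation problem.
The same model without biases is used in \cite{DS} to study dropout, and its critical probability is bounded there from both sides for widths of order $\sqrt{\log D}$.
We need, and obtain, the extinction rate up to a factor $1+o(1)$.
For the upper bound, we show that SGD can learn through any network in which the biases alone keep a neuron active in each layer.
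We combine the output scaling of \cite{COB} with an almost-convexity argument of the kind used in \cite{CG,JT}.
The additional device is a group of neurons that cancels the large initial output, which cannot be removed by symmetrization when the parameters are independent.

The article has five more sections.
Section~\ref{sec:setting} fixes the framework.
Section~\ref{sec:lower} treats the lower bound and the percolation problem, and Section~\ref{sec:upper} the upper bound.
Section~\ref{sec:fixed} provides estimates for sub-Gaussian parameters.
The main results are assembled in Section~\ref{sec:main}.

\section{Mathematical description of the training schemes}\label{sec:setting}

We write $\rho$ for the componentwise ReLU function, $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_1$ for the $\ell^1$-norm.
The following is a version of \cite[Setting 5.2]{CJR} with i.i.d.\ data.

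\begin{setting}\label{set}
Let $d$, $(X,Y)$, $\cE$, $\fL$, and $V_0$ be as in the introduction.
An architecture is a vector $a=(a_0,\dots,a_D)$ of positive integers with $a_0=d$, $a_D=1$, $a_{D-1}\ge2$, and $D\ge5$.
A parameter $\theta$ consists of layers $(A_j,b_j)\in\R^{a_j\times a_{j-1}}\times\R^{a_j}$, $1\le j\le D$, and is regarded as a vector with coordinates $\theta_i$.
Put
\begin{equation}
z_1^\theta(x)=A_1x+b_1,\qquad z_j^\theta(x)=A_j\rho(z_{j-1}^\theta(x))+b_j\quad(2\le j\le D),\qquad \cR^\theta=z_D^\theta,
\end{equation}
and $\fL(\theta)=\fL(\cR^\theta)$.

A training scheme $\cS=(Q,(\gamma_t)_{t\in\N},M,T)$ consists of a product probability measure $Q$ on the parameter space, real step sizes $\gamma_t$, and numbers $M,T\in\N$.
Let $\Theta^{n,0}$, $n\in\N$, have distribution $Q$, let $(X_m^{n,t},Y_m^{n,t})$, $m\in\N$, $n,t\in\N_0$, be copies of $(X,Y)$, and suppose that all these random variables are independent.
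Define
\begin{equation}
\cL^{n,t}(\theta)=\frac1M\sum_{m=1}^M\big|\cR^\theta(X_m^{n,t})-Y_m^{n,t}\big|^2
\qquad\text{and, for }n,t\in\N,\qquad
\Theta^{n,t}=\Theta^{n,t-1}-\gamma_t\,\cG^{n,t}(\Theta^{n,t-1}).
\end{equation}
Here $\cG^{n,t}(\theta)$ is a measurable function of $\theta$ and the batch whose $i$-th component lies between the left and the right partial derivative of $\cL^{n,t}$ with respect to $\theta_i$.
For $N\in\N$, let $\mathbf k$ be the lexicographically first minimizer of $\cL^{0,0}(\Theta^{n,t})$ over $1\le n\le N$, $0\le t\le T$, and set $\cV(\cS,N)=\E[\min\{\fL(\Theta^{\mathbf k}),1\}]$.
\end{setting}

The one-sided derivatives exist because $\cL^{n,t}$ is continuous and piecewise quadratic in each coordinate.
Setting~\ref{set} is in force from now on.
Note that $V_0\le1/4$.

We will twice use Harris' inequality \cite{Harris}.
It states that $\Pm(\bigcap_jF_j)\ge\prod_j\Pm(F_j)$ for finitely many events $F_j$ that are all increasing, or all decreasing, in a finite family of independent real random variables.

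\section{DNNs with an inactive layer}\label{sec:lower}

In this section, we bound the risk from below by a percolation probability and determine the asymptotics of that probability.

\begin{definition}
For $2\le j\le D-1$, let $\fI_j$ be the set of all $\theta$ such that $z_j^\theta(x)\in(-\infty,0)^{a_j}$ for every $x\in[0,1]^d$.
Let $\fI$ be the union of these sets.
\end{definition}

The first lemma adapts \cite[Lemmas 3.3 and 3.4]{CJR} to this larger set; see also \cite{LSSK}.

\begin{lemma}\label{lem:trap}
Every training scheme $\cS$ with initial distribution $Q$ satisfies $\cV(\cS,N)\ge Q(\fI)^NV_0$.
\end{lemma}

\begin{proof}
Let $\theta\in\fI_j$.
At the finitely many inputs of a batch, the inequalities defining $\fI_j$ persist in a neighborhood of $\theta$.
In this neighborhood, the empirical risk does not depend on layers $1,\dots,j$.
So a gradient step leaves these layers unchanged, and since they determine membership in $\fI_j$, the trajectory stays in $\fI_j$.
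Every network in $\fI$ is constant on $[0,1]^d$ and thus has risk at least $V_0$.
All $N$ trajectories start in $\fI$ with probability $Q(\fI)^N$.
\end{proof}

\begin{definition}\label{def:reach}
All neurons of layer $1$ are called \emph{reachable}.
For $2\le j\le D-1$, neuron $k$ of layer $j$ is reachable if $b_{j,k}\ge0$ or if $A_{j,ki}\ge0$ for some reachable neuron $i$ of layer $j-1$.
Let $K_j$ be the number of reachable neurons in layer $j$.
For independent parameters that are negative with probability exactly $p$, put
\begin{equation}
\pi_a=\Pm(K_2\ge1,\dots,K_{D-1}\ge1).
\end{equation}
Let $\pi_a^0$ be the same probability in the variant where no neuron of layer $1$ is reachable.
\end{definition}

For such parameters, $(K_j)$ is a Markov chain with $K_1=a_1$, or $K_1=0$ in the variant.
Given $K_{j-1}=k$, the variable $K_j$ has distribution $\mathrm{Bin}(a_j,1-p^{k+1})$.
The chain is monotone, since this distribution increases stochastically with $k$.

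\begin{proposition}\label{prop:lower}
For all $a$ and $N$, one has $\cV_p(a,N)\ge(1-\pi_a)^NV_0$.
\end{proposition}

\begin{proof}
An unreachable neuron has a negative bias and negative weights from all reachable neurons.
By induction over the layers, its pre-activation is negative for every input.
Hence $K_j=0$ implies $\theta\in\fI_j$.
The event that some $K_j$ vanishes depends only on the set of negative coordinates and is preserved when this set grows.
If $Q(\theta_i<0)\ge p$ for all $i$, it therefore has probability at least $1-\pi_a$.
Now apply Lemma~\ref{lem:trap}.
\end{proof}

This argument works equally for any continuous read-out map, any training data, and any rule for selecting the output.
It also applies to the $L^1$-risk of \cite{CJR}, with $\inf_b\E[|b-\cE(X)|]$ in place of $V_0$.
Since $\pi_a$ is non-decreasing in each width, a lower bound for constant width $W$ carries over to all architectures with hidden widths at most $W$.

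Next, we show that the starting state of the chain hardly matters, even when $\pi_a$ is tiny.

\begin{lemma}\label{lem:start}
For all $a$, one has $\pi_a^0\ge(1-(2p-p^2)^{a_2})\,\pi_a$.
\end{lemma}

\begin{proof}
Let $\phi_j(k)$ be the probability that $K_{j+1},\dots,K_{D-1}\ge1$ if the chain is started from $K_j=k$, so that $\phi_{D-1}=1$.
We claim that $\phi_j(k)/(1-p^{k+1})$ is non-increasing in $k$.
This is clear for $j=D-1$.
Suppose it holds for $j+1$.
The function $l\mapsto1-p^{l+1}$ is concave and positive on $[0,\infty)$, so $(1-p^{l+1})/l$ is non-increasing for $l\ge1$.
Hence so is $\phi_{j+1}(l)/l$.
With $n=a_{j+1}$, $x=1-p^{k+1}$, and $J\sim\mathrm{Bin}(n-1,x)$, we have
\begin{equation}
\frac{\phi_j(k)}{x}=\frac1x\sum_{l=1}^n\binom nlx^l(1-x)^{n-l}\phi_{j+1}(l)=n\,\E\Big[\frac{\phi_{j+1}(J+1)}{J+1}\Big].
\end{equation}
The right-hand side is non-increasing in $x$, which proves the claim.

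In particular, $1_{\{l\ge1\}}\phi_2(l)\ge(1-p^l)\phi_2(a_2)$ for $0\le l\le a_2$.
Monotonicity of the chain gives $\phi_2(a_2)\ge\pi_a$.
It remains to average over $l\sim\mathrm{Bin}(a_2,1-p)$, under which $p^l$ has mean $(2p-p^2)^{a_2}$.
\end{proof}

We turn to constant width.
To see where the factor $(1+p)^W$ comes from, choose $l$ neurons in one layer and make all their parameters negative.
The next layer is then unreachable if its biases and its weights from the other $W-l$ neurons are negative.
This prescribes $W(W+1)+l$ signs, and $\sum_l\binom Wlp^l=(1+p)^W$.
The following result shows that these two-layer cuts account for the whole extinction rate.

\begin{proposition}\label{prop:rate}
There are numbers $\eps_W\to0$, depending only on $p$ and $W$, such that for all large $W$ and all $D\ge5$,
\begin{equation}
\Big(1-\frac{1+\eps_W}{\Delta_W}\Big)^{D-2}\le\pi_{a(W,D)}\le\Big(1-\frac{1-\eps_W}{\Delta_W}\Big)^{D-3}.
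\end{equation}
\end{proposition}

\begin{proof}
\emph{Upper bound.}
Since $K_2\sim\mathrm{Bin}(W,1-p^{W+1})$,
\begin{equation}
\lambda:=\Pm(K_3=0)=\E\big[p^{(K_2+1)W}\big]=p^{W(W+1)}(1+p-p^{W+1})^W=\frac{1+o(1)}{\Delta_W}.
\end{equation}
Let $s_j=\Pm(K_1,\dots,K_j\ge1)$ and $y_j=s_j+p^Ws_{j-1}$.
For $j\ge3$, distinguishing whether $K_{j-1}$ vanishes gives
\begin{equation}
\Pm(K_1,\dots,K_{j-2}\ge1,\ K_j=0)=(s_{j-1}-s_j)+p^W(s_{j-2}-s_{j-1})=y_{j-1}-y_j.
\end{equation}
By monotonicity, the left-hand side is at least $\lambda s_{j-2}\ge\lambda y_{j-1}/(1+p^W)$.
As $y_2\le1+p^W$ and $y_{D-1}\ge(1+p^W)s_{D-1}$, we obtain $s_{D-1}\le(1-\lambda/(1+p^W))^{D-3}$.

\emph{Lower bound.}
The events $\{K_j\ge1\}$ are increasing in the parameters.
By Harris' inequality, it suffices to show for each $\delta\in(0,1/2)$ that $\Pm(K_j=0)\le(1+2\delta)/\Delta_W$ for all $j$ once $W$ is large.

Write the probability that $n$ given neurons of layer $j$ are unreachable as $p^{n(W+1)}x_j(n)$.
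Then $x_j(0)=1$, and $x_1(n)=0$ for $n\ge1$.
Let $I_i$ be the indicator that neuron $i$ of layer $j-1$ is unreachable.
Given these indicators, the probability in question is $p^{n(K_{j-1}+1)}\le p^n\prod_{i=1}^W(p^n+I_i)$.
Expanding the product and taking expectations yields
\begin{equation}\label{eq:rec}
x_j(n)\le\sum_{l=0}^W\binom Wlp^{l(W+1-n)}x_{j-1}(l).
\end{equation}
Put $r=\lceil\sqrt W\rceil$.
We show by induction on $j$ that, for large $W$,
\begin{equation}\label{eq:ind}
x_j(n)\le1+\delta\quad\text{for }n\le W-r,\qquad x_j(n)\le(1+2\delta)(1+p)^W\quad\text{for }n\le W.
\end{equation}
This holds for $j=1$.
If it holds for $j-1$, we split the sum in \eqref{eq:rec} into $l=0$, $1\le l\le W-r$, and $l>W-r$.
Since $\sum_{l>W-r}\binom Wl\le(W+1)^r$, we get
\begin{equation}
x_j(n)\le1+(1+\delta)\big((1+p^{W+1-n})^W-1\big)+2(1+p)^W(W+1)^rp^{(W-r)(W+1-n)}.
\end{equation}
For $n\le W-r$, this is at most $1+2(e^{Wp^r}-1)+2^{W+1}(W+1)^rp^{(W-r)r}=1+o(1)$.
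For all $n\le W$, it is at most $(1+p)^W(1+\delta+2(W+1)^rp^{W-r})=(1+p)^W(1+\delta+o(1))$.
The error terms do not depend on $j$, so \eqref{eq:ind} follows.
The case $n=W$ is the required bound.
\end{proof}

\section{Upper bounds for the SGD method with rescaled outer layers}\label{sec:upper}

The goal of this section is Proposition~\ref{prop:upper}, which reduces the convergence of SGD to the survival of a single signal at initialization.
We divide the last hidden layer into $H=\{1,\dots,\lfloor a_{D-1}/2\rfloor\}$ and its complement.
The neurons in $H$ will supply an additive constant, and the others will carry the dependence on the input.

\begin{definition}\label{def:rescale}
For $B\in\N$, let $S_B\theta$ be obtained from $\theta$ by the substitutions
\begin{equation}
A_2\mapsto B^{-1}A_2,\qquad (b_{D-1,k},A_{D,k})\mapsto(B^2b_{D-1,k},B^{-1}A_{D,k})\ \ (k\in H),\qquad A_{D,k}\mapsto BA_{D,k}\ \ (k\notin H).
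\end{equation}
Put $\zeta_2=b_2$ and $\zeta_j=A_j\rho(\zeta_{j-1})+b_j$ for $3\le j\le D-1$, and let $\beta=(\rho(b_{D-1,k}))_{k\in H}$.
For $2\le j\le D-2$, let $P_j$ be the projection onto the coordinates in which $\zeta_j$ is positive.
Let $P_{D-1}$ be the projection onto the coordinates outside $H$ in which $\zeta_{D-1}$ is positive, and set
\begin{equation}
v=(A_DP_{D-1}A_{D-1}P_{D-2}\cdots A_3P_2)^\top\in\R^{a_2}.
\end{equation}
We call $\theta$ \emph{regular} if $\beta\ne0$ and no coordinate of $\zeta_2,\dots,\zeta_{D-1}$ or $b_{D-1}$ vanishes.
We call it \emph{transmitting} if, in addition, $v\ne0$.
Finally, define
\begin{equation}\label{eq:alpha}
\alpha(\theta)=\min\big\{\fL\big(w_0+\langle w,\rho(z_1^\theta(\cdot))\rangle\big)\colon|w_0|\le1,\ w\in\R^{a_1},\ \|w\|\le a_1\big\}\le V_0.
\end{equation}
\end{definition}

The map $S_B$ multiplies each coordinate by a positive constant.
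So it preserves both signs and independence.

\begin{lemma}\label{lem:sgd}
Let $\cK$ be a compact set of regular parameters.
There is a constant $C$, depending only on $a$ and $\cK$, such that for all $B,M\in\N$ and $\theta\in\cK$, the SGD trajectory $(\Theta^t)$ with $\Theta^0=S_B\theta$, batch size $M$, and constant step size $\gamma=B^{-7}$ satisfies
\begin{equation}\label{eq:sgd}
\E\Big[\min_{0\le t\le B^6}\min\{\fL(\Theta^t),1\}\Big]\le V_0+CB^{-1/3}.
\end{equation}
If all elements of $\cK$ are transmitting, then \eqref{eq:sgd} holds with $\alpha(\theta)$ in place of $V_0$.
\end{lemma}

\begin{proof}
All constants below depend only on $a$ and $\cK$, and we may assume that $B$ exceeds such a constant.
On $\cK$, the norm $\|\beta\|$ and the absolute values of the coordinates of the $\zeta_j$ and of $b_{D-1}$ are bounded away from $0$.
The $P_j$ are locally constant on $\cK$, so $v$ is continuous there.
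In the transmitting case, $\|v\|$ is thus also bounded away from $0$.

\emph{Step 1: linearization.}
Let $\bar\theta$ be $S_B\theta$ with $A_2$ and the $A_{D,k}$, $k\in H$, replaced by zero.
Write $\Theta^t=\bar\theta+\eta_t$, so that $\|\eta_0\|\le C/B$.
Put $r=B^{-2/3}$, and consider $x\in[0,1]^d$ and a perturbation $\eta$ with $\|\eta\|\le2r$.
We split $\eta$ into four parts: the first layer, the matrix $U$ that perturbs $A_2$, the vector $\chi$ that perturbs $(A_{D,k})_{k\in H}$, and the remaining coordinates $\omega$.
The first two parts and $x$ affect the output only through
\begin{equation}
y=U\rho\big(z_1^{\bar\theta+\eta}(x)\big),\qquad\|y\|\le Cr.
\end{equation}
By induction over the layers, the pre-activations in layers $2,\dots,D-1$ are within $Cr$ of the corresponding coordinates of $\zeta_2,\dots,\zeta_{D-1}$, except for the neurons $k\in H$ of layer $D-1$.
For those, they are within $C$ of $B^2b_{D-1,k}$.
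Hence the signs of all these pre-activations do not depend on $x$ or $\eta$, and
\begin{equation}
\cR^{\bar\theta+\eta}(x)=B^2\langle\beta,\chi\rangle+BF_1(\omega,y)+F_0(\chi,\omega,y).
\end{equation}
Here $F_0$ and $F_1$ are polynomials that depend only on $\theta$.
Their degrees and coefficients are bounded by $C$, and $\nabla_yF_1(0,0)=v$.
Put $c_B=BF_1(0,0)+F_0(0,0,0)$, and define the vector $g(x)$ and the remainder $\Xi_\eta(x)$ by
\begin{equation}
\begin{split}
\langle g(x),\eta\rangle&=B^2\langle\beta,\chi\rangle+B\langle\nabla_\omega F_1(0,0),\omega\rangle+B\langle v,U\rho(z_1^\theta(x))\rangle,\\
\cR^{\bar\theta+\eta}(x)&=c_B+\langle g(x),\eta\rangle+\Xi_\eta(x).
\end{split}
\end{equation}
Then $|c_B|\le CB$ and $\|g(x)\|\le CB^2$.

The remainder is a sum of three terms.
The first is $B$ times the error of the first-order Taylor expansion of $F_1$ at $0$.
The second is $B\langle v,U(\rho(z_1^{\bar\theta+\eta}(x))-\rho(z_1^\theta(x)))\rangle$.
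The third is $F_0(\chi,\omega,y)-F_0(0,0,0)$.
As functions of $\eta$ on the ball of radius $2r$, they vanish at $0$ and have Lipschitz constants at most $CBr$, $CBr$, and $C$, respectively.
Therefore,
\begin{equation}\label{eq:rem}
\eta\mapsto\Xi_\eta(x)\text{ is }CB^{1/3}\text{-Lipschitz}\qquad\text{and}\qquad|\Xi_\eta(x)|\le CB^{-1/3}.
\end{equation}

\emph{Step 2: a comparison point.}
In the transmitting case, let $(w_0,w)$ attain the minimum in \eqref{eq:alpha} and put $U^*=vw^\top/(B\|v\|^2)$.
Otherwise, take $w_0=\E[Y]$, $w=0$, and $U^*=0$.
Let $f=w_0+\langle w,\rho(z_1^\theta(\cdot))\rangle$ and $\chi^*=(w_0-c_B)\beta/(B^2\|\beta\|^2)$.
Let $\eta^*$ consist of $U^*$ and $\chi^*$, with all other coordinates equal to zero.
Then
\begin{equation}\label{eq:comp}
\|\eta^*\|\le C/B\le r/2,\qquad c_B+\langle g(x),\eta^*\rangle=f(x),\qquad|f(x)|\le C.
\end{equation}

\emph{Step 3: one gradient step.}
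Suppose that $\|\eta_t\|\le r$.
Let $(X_m,Y_m)_{m\le M}$ be the next batch and $\cG$ the corresponding gradient at $\Theta^t$.
Put $e_m=\cR^{\Theta^t}(X_m)-Y_m$ and $e_m^*=f(X_m)-Y_m$.
The Lipschitz bound in \eqref{eq:rem} controls both one-sided partial derivatives of the remainder, so
\begin{equation}\label{eq:grad}
\Big\|\cG-\frac2M\sum_{m=1}^Me_m\,g(X_m)\Big\|\le\frac{CB^{1/3}}M\sum_{m=1}^M|e_m|.
\end{equation}
Since $|e_m|\le CB^{4/3}$, it follows that $\|\cG\|\le CB^{10/3}$ and $\gamma\|\cG\|^2\le CB^{-1/3}$.
By \eqref{eq:comp}, we have $\|\eta_t-\eta^*\|\le2r$ and $\langle g(X_m),\eta_t-\eta^*\rangle=e_m-e_m^*-\Xi_{\eta_t}(X_m)$.
Together with \eqref{eq:rem} and \eqref{eq:grad}, this gives
\begin{equation}
\langle\cG,\eta_t-\eta^*\rangle\ge\frac1M\sum_{m=1}^M\Big(2e_m^2-2|e_m|\big(|e_m^*|+CB^{-1/3}\big)\Big)\ge\frac1M\sum_{m=1}^M\big(e_m^2-(e_m^*)^2\big)-CB^{-1/3}.
\end{equation}
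The last step uses $2st\le s^2+t^2$ and $|e_m^*|\le C$.
Given the $\sigma$-algebra $\mathcal F_t$ generated by the first $t$ batches, $e_m^2-(e_m^*)^2$ has mean $\fL(\Theta^t)-\fL(f)$.
So there is a constant $C_1$ such that, on $\{\|\eta_t\|\le r\}$,
\begin{equation}\label{eq:drift}
\E\big[\|\eta_{t+1}-\eta^*\|^2\,\big|\,\mathcal F_t\big]\le\|\eta_t-\eta^*\|^2-2\gamma\big(\fL(\Theta^t)-\fL(f)-C_1B^{-1/3}\big).
\end{equation}

\emph{Step 4: stopping.}
Let $T=B^6$, and let $\tau$ be the first $t$ at which $\|\eta_t\|>r$ or $\fL(\Theta^t)\le\fL(f)+(C_1+1)B^{-1/3}$.
Summing \eqref{eq:drift} over $t<\tau\wedge T$ yields
\begin{equation}
\E\big[\|\eta_{\tau\wedge T}-\eta^*\|^2\big]+2\gamma B^{-1/3}\,\E[\tau\wedge T]\le\|\eta_0-\eta^*\|^2\le CB^{-2}.
\end{equation}
The first term is at least $(r/2)^2\,\Pm(\tau\le T,\|\eta_\tau\|>r)$, and the second is at least $2B^{-4/3}\,\Pm(\tau>T)$.
Both probabilities are therefore at most $CB^{-2/3}$.
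Outside these two events, $\tau\le T$ and $\fL(\Theta^\tau)\le\fL(f)+(C_1+1)B^{-1/3}$.
Since $\fL(f)$ equals $\alpha(\theta)$ in the transmitting case and $V_0$ otherwise, the lemma follows.
\end{proof}

For a product measure $Q$, we write
\begin{equation}
s(Q)=Q(\theta\text{ is transmitting}),\qquad q(Q)=Q(\beta=0),\qquad\alpha(Q)=\int\alpha\,dQ.
\end{equation}
The next two lemmas help to evaluate these quantities.

\begin{lemma}\label{lem:generic}
Suppose that the marginals of $Q$ have no atoms.
Then, up to $Q$-null sets, $\theta$ is regular if and only if $\beta\ne0$, and it is transmitting if and only if
\begin{equation}\label{eq:open}
\beta\ne0\qquad\text{and}\qquad P_j\ne0\quad\text{for }2\le j\le D-1.
\end{equation}
\end{lemma}

\begin{proof}
Each coordinate of $\zeta_j$ or $b_{D-1}$ is the sum of an atomless bias and a term independent of it, so it is almost surely non-zero.
If some $P_j$ vanishes, then $v=0$.
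For each of the finitely many deterministic choices of non-zero coordinate projections, some coordinate of $A_DP_{D-1}\cdots A_3P_2$ is a non-zero polynomial in the weights.
By Fubini's theorem, its zero set is null for a product of atomless measures.
\end{proof}

\begin{lemma}\label{lem:approx}
Suppose that the first-layer parameters are i.i.d.\ with a fixed distribution whose support contains a neighborhood of $0$.
Then $\alpha(Q)$ depends on the architecture only through $a_1$ and tends to $0$ as $a_1\to\infty$.
\end{lemma}

\begin{proof}
The first assertion is clear.
By \cite{LLPS}, the functions $x\mapsto\rho(\langle u,(x,1)\rangle)$, $u\in\R^{d+1}$, span a dense subspace of $C([0,1]^d)$.
Given $\eps>0$, there is thus a function $f=\sum_{i=1}^kc_i\rho(\langle u_i,(\cdot,1)\rangle)$ with $\fL(f)<\eps$.
By homogeneity, we can take the $u_i$ in the support of the distribution of a row of $(A_1\ b_1)$, and after merging terms they are distinct.
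The inequality $\fL(f)<\eps$ persists when the $u_i$ vary in small disjoint neighborhoods.
With probability tending to $1$, each of these neighborhoods contains a row of $(A_1\ b_1)$.
If also $a_1\ge\|c\|$, then $\alpha(\theta)<\eps$.
As $\alpha\le V_0$, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $Q$ be a product measure with atomless marginals, and let $N\in\N$ and $\eps>0$.
There are $B,M\in\N$, not depending on the distribution of $(X,Y)$, such that the scheme $\cS=(Q\circ S_B^{-1},(B^{-7})_{t\in\N},M,B^6)$ satisfies
\begin{equation}
\cV(\cS,N)\le(1-s(Q))^NV_0+\alpha(Q)+q(Q)+\eps.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Theta^{n,0}=S_B\theta^n$ with independent $\theta^n\sim Q$.
Put $T=B^6$ and $R_n=\min_{t\le T}\min\{\fL(\Theta^{n,t}),1\}$.
By Lemma~\ref{lem:generic} and inner regularity, there is a compact set $\cK_0$ of regular parameters with $Q(\cK_0)\ge1-q(Q)-\eps/5$.
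There is also a compact set $\cK_1$ of transmitting parameters with $Q(\cK_1)\ge(1-\eps/5)s(Q)$.
Choose $B$ such that the error term in Lemma~\ref{lem:sgd} is at most $\eps/5$ for both sets.

Let $J\in\N\cup\{\infty\}$ be the first $n$ for which $\theta^n$ is transmitting.
Given $J=n$, the distribution of $\theta^n$ is $Q$ conditioned on being transmitting.
This conditioning does not affect the first layer, so $\E[R_n|J=n]\le\alpha(Q)+2\eps/5$ whenever $\Pm(J=n)>0$.
On $\{J>N\}$, we use the first trajectory.
Conditioning on all initializations gives
\begin{equation}
\E[R_11_{\{J>N\}}]\le\Pm(J>N)(V_0+\eps/5)+\Pm(\theta^1\notin\cK_0).
\end{equation}
Since $\Pm(J>N)=(1-s(Q))^N$, we obtain
\begin{equation}\label{eq:best}
\E\Big[\min_{n\le N}R_n\Big]\le(1-s(Q))^NV_0+\alpha(Q)+q(Q)+4\eps/5\qquad\text{for every }M.
\end{equation}

It remains to account for the selection of the output.
As the data are bounded, $\|\cG^{n,t}(\theta)\|$ is bounded by an increasing function of $\|\theta\|$ that depends only on $a$.
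Hence the squared errors of all $N(T+1)$ iterates on $[0,1]^{d+1}$ are bounded by a finite function $\Gamma$ of $\theta^1,\dots,\theta^N$, which depends neither on $M$ nor on the data.
Given the trajectories, $\cL^{0,0}(\Theta^{n,t})$ has mean $\fL(\Theta^{n,t})+\E[|Y-\cE(X)|^2]$ and standard deviation at most $\Gamma/\sqrt M$.
The risk of the selected iterate exceeds the least risk by at most twice the largest deviation from these means.
By the conditional Jensen inequality,
\begin{equation}
\cV(\cS,N)\le\E\Big[\min_{n\le N}R_n\Big]+\E\Big[\min\big\{2N(T+1)\Gamma/\sqrt M,\,1\big\}\Big].
\end{equation}
The last term is at most $\eps/5$ for large $M$, by dominated convergence.
Together with \eqref{eq:best}, this completes the proof.
\end{proof}

\section{DNNs with sub-Gaussian parameters of positive mean}\label{sec:fixed}

We now estimate $s(Q)$ and $Q(\fI)$ when the parameters follow one distribution that does not change with the architecture.

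\begin{setting}\label{set:nu}
Let $\nu$ be an atomless distribution on $\R$ with mean $\mu>0$ whose support contains a neighborhood of $0$.
Let $\sigma>0$ satisfy $\int e^{t(x-\mu)}\nu(dx)\le e^{\sigma^2t^2/2}$ for all $t\in\R$, and put
\begin{equation}
\kappa_-=\frac{\mu^2}{2\sigma^2},\qquad\kappa_+=-\log\inf_{t\ge0}\int e^{-tx}\,\nu(dx).
\end{equation}
Let $a=a(W,D)$, and let $Q_\nu$ be the product measure with all marginals equal to $\nu$.
\end{setting}

One has $0<\kappa_-\le\kappa_+<\infty$, and $\kappa_-=\kappa_+$ for $\nu=\mathcal N(\mu,\sigma^2)$.
In this section, constants depend only on $\nu$ and $\sigma$.

For $h\in\R^W$, write $\hat h=(h,1)$, and let $\one\in\R^W$ be the vector of ones.
For $3\le j\le D-1$, put $\hat A_j=(A_j\ b_j)$ and $Z_j=\hat A_j-\mu\one\hat\one^\top$.
Let $h\in[0,\infty)^W$, $h'=\rho(\hat A_j\hat h)$, and $m=\mu\|\hat h\|_1\ge\mu$.
Then $h'=\rho(m\one+Z_j\hat h)$.
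Since $\rho$ is $1$-Lipschitz and $(1-1/m)^2\le1+\mu^{-2}$, we have
\begin{equation}\label{eq:onestep}
\big\|\hat\one-\widehat{h'}/m\big\|^2\le\frac{\|Z_j\|^2\,\|\hat h\|^2}{\mu^2\|\hat h\|_1^2}+1+\mu^{-2}.
\end{equation}

We also need a standard covering estimate.
For $\delta\in(0,1/4)$, $t>0$, and any $L$ of the matrices $Z_j$,
\begin{equation}\label{eq:net}
Q_\nu\Big(\sum_j\|Z_j\|^2\ge t^2\Big)\le(3/\delta)^{2L(W+1)}\exp\Big(-\frac{(1-3\delta)^2t^2}{2\sigma^2}\Big).
\end{equation}
Indeed, $(\sum_j\|Z_j\|^2)^{1/2}$ is the maximum of $\sum_jc_j\langle x_j,Z_jy_j\rangle$ over unit vectors $c\in\R^L$, $x_j\in\R^W$, $y_j\in\R^{W+1}$.
The unit sphere of $\R^n$ has a $\delta$-net with at most $(3/\delta)^n$ points, and restricting all vectors to such nets retains at least the fraction $(1-\delta)(1-2\delta)\ge1-3\delta$ of the maximum; see \cite[Sections 4.2 and 4.4]{Ver}.
Each of these linear forms in the entries has a coefficient vector of norm $1$.
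It is therefore at least $s>0$ with probability at most $e^{-s^2/(2\sigma^2)}$, and a union bound gives \eqref{eq:net}.
In particular, there is a constant $C$ such that $Q_\nu(\|Z_j\|\le C\sqrt W)\to1$.

\begin{lemma}\label{lem:survive}
Assume Setting~\ref{set:nu} and let $\eps>0$.
As $W\to\infty$, uniformly in $D$,
\begin{equation}
q(Q_\nu)\to0\qquad\text{and}\qquad s(Q_\nu)\ge(1-o(1))\exp\big(-De^{-(\kappa_--\eps)W^2}\big).
\end{equation}
\end{lemma}

\begin{proof}
We follow the angle between the signal and the vector of ones.
For $h\in[0,\infty)^W$, put
\begin{equation}
u(h)=\min_{\lambda\in\R}\frac{\|\hat\one-\lambda\hat h\|^2}{W+1}=1-\frac{\|\hat h\|_1^2}{(W+1)\|\hat h\|^2}\in[0,1),
\end{equation}
and let $u_j=u(\rho(\zeta_j))$.
For $j\ge3$, inequality \eqref{eq:onestep} gives
\begin{equation}\label{eq:angle}
u_j-u_{j-1}\le u_j(1-u_{j-1})\le\xi_j:=\frac{\|Z_j\|^2}{\mu^2(W+1)^2}+\frac{1+\mu^{-2}}{W+1}.
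\end{equation}
Fix $\delta\in(0,1/10)$ with $10\delta\kappa_-\le\eps$, and let $L=\lceil\delta^{-2}\rceil$.
By the law of large numbers for the coordinates of $\rho(b_2)$, the variable $1-u_2$ converges in probability to a positive constant.
Moreover, $\xi_3\to0$ in probability.
So the event $F_3=\{P_2\ne0,\ u_3\le\delta\}$ has probability $1-o(1)$.

For $4\le j\le D-2$, let
\begin{equation}
F_j=\big\{\xi_j+\dots+\xi_{\min\{j+L-1,D-2\}}<1-2\delta\big\}.
\end{equation}
Applying \eqref{eq:net} with $t^2=(1-3\delta)\mu^2W^2$ shows that $Q_\nu(F_j^c)\le\frac12e^{-(1-10\delta)\kappa_-W^2}$ for large $W$.
These events are decreasing in the independent variables $\xi_4,\dots,\xi_{D-2}$, which are independent of $F_3$.
By Harris' inequality and $1-x/2\ge e^{-x}$ for $x\in[0,1]$, the event $F=\bigcap_{j=3}^{D-2}F_j$ satisfies
\begin{equation}
Q_\nu(F)\ge(1-o(1))\exp\big(-De^{-(\kappa_--\eps)W^2}\big).
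\end{equation}

We claim that, on $F$, one has $u_j<1-\delta$ for $3\le j\le D-2$.
Otherwise, let $j\ge4$ be the first such index with $u_j\ge1-\delta$, and let $i$ be the last index in $\{3,\dots,j-1\}$ with $u_i\le\delta$.
For $i<k\le j$, we have $u_k>\delta$ and $1-u_{k-1}>\delta$, so $\xi_k>\delta^2$ by \eqref{eq:angle}.
If $j-i\ge L$, this contradicts $F_{i+1}$.
If $j-i<L$, then $\xi_{i+1}+\dots+\xi_j\ge u_j-u_i\ge1-2\delta$ contradicts $F_{i+1}$ as well.
This proves the claim.
Since $u(0)=W/(W+1)>1-\delta$ for large $W$, it follows that $P_2,\dots,P_{D-2}\ne0$ on $F$.

Finally, for a row $w$ of $\hat A_{D-1}$ and a fixed $h\in[0,\infty)^W$, the sub-Gaussian bound gives
\begin{equation}
Q_\nu(\langle w,\hat h\rangle\le0)\le\exp\big(-\kappa_-\|\hat h\|_1^2/\|\hat h\|^2\big)\le e^{-\kappa_-}.
\end{equation}
We use this with $h=0$ for the rows in $H$ and with $h=\rho(\zeta_{D-2})$ for the other rows.
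Given layers $1,\dots,D-2$, each of the events $\{\beta=0\}$ and $\{P_{D-1}=0\}$ thus has probability at most $e^{-\kappa_-\lfloor W/2\rfloor}$.
Lemma~\ref{lem:generic} completes the proof.
\end{proof}

In the other direction, two typical layers send all inputs close to the direction $\one$, and one atypical layer then suffices to make the network inactive.

\begin{lemma}\label{lem:kill}
Assume Setting~\ref{set:nu}, and let $Q$ be a product measure whose marginals in layers $3,\dots,D-2$ equal $\nu$.
There is a constant $C$ such that, for large $W$,
\begin{equation}
1-Q(\fI)\le\big(1-e^{-\kappa_+W^2-CW^{3/2}}\big)^{\lfloor(D-4)/3\rfloor}.
\end{equation}
\end{lemma}

\begin{proof}
Consider three consecutive layers $j,j+1,j+2$ in $\{3,\dots,D-2\}$.
With probability $1-o(1)$, we have $\|Z_j\|,\|Z_{j+1}\|\le C\sqrt W$, and all column sums of $\hat A_j$ are at least $\mu W/2$.
The last condition fails with probability at most $(W+1)e^{-\kappa_-W/4}$.
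On this event, let $h\in[0,\infty)^W$ be arbitrary, and put $h'=\rho(\hat A_j\hat h)$ and $h''=\rho(\hat A_{j+1}\widehat{h'})$.
Then
\begin{equation}
\|\widehat{h'}\|_1\ge\langle\one,\hat A_j\hat h\rangle\ge\tfrac12\mu W\|\hat h\|_1,\qquad\|\widehat{h'}\|\le1+(\mu\sqrt W+\|Z_j\|)\|\hat h\|_1\le C\sqrt W\|\hat h\|_1.
\end{equation}
So \eqref{eq:onestep}, applied to layer $j+1$, yields $\|\hat\one-\widehat{h''}/m\|\le C_0$ with $m=\mu\|\widehat{h'}\|_1$ and a constant $C_0>0$.
Consequently, $\theta\in\fI_{j+2}$ provided that every row $w$ of $\hat A_{j+2}$ satisfies
\begin{equation}\label{eq:row}
\langle w,\hat\one\rangle+C_0\|w\|<0.
\end{equation}

We estimate the probability of \eqref{eq:row} by Cram\'er's change of measure.
Since $\mu>0$ and $\nu((-\infty,0))>0$, the infimum defining $\kappa_+$ is attained at some $t_*>0$.
The probability measure $\nu_*(dx)=e^{\kappa_+-t_*x}\nu(dx)$ has mean $0$ and a variance $\sigma_*^2\in(0,\infty)$.
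Put $n=W+1$, and consider the event
\begin{equation}
-3C_0\sigma_*\sqrt n\le\langle w,\hat\one\rangle<-2C_0\sigma_*\sqrt n,\qquad\|w\|\le2\sigma_*\sqrt n,
\end{equation}
which implies \eqref{eq:row}.
By the central limit theorem and the law of large numbers, its probability under $\nu_*^{\otimes n}$ is at least a constant $c>0$ for large $W$.
Its probability under $\nu^{\otimes n}$ is therefore at least $c\exp(-\kappa_+n-3t_*C_0\sigma_*\sqrt n)$.

The $W$ rows are independent of each other and of layers $j$ and $j+1$.
We have thus found an event of probability at least $e^{-\kappa_+W^2-CW^{3/2}}$ that depends only on the three layers and implies $\theta\in\fI$.
There are $\lfloor(D-4)/3\rfloor$ disjoint blocks of three layers, which proves the lemma.
\end{proof}

\section{Main results}\label{sec:main}

We can now identify the optimal risk \eqref{eq:Vp}.
The error term below does not depend on the depth, the number of trajectories, or the widths $a_3,\dots,a_{D-2}$.

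\begin{theorem}\label{thm:main}
Let $p\in(0,1)$.
For every architecture $a$ and every $N\in\N$, there is a training scheme $\cS_{a,N}$ with the following properties.
It does not depend on the distribution of $(X,Y)$, each of its initial parameters is negative with probability exactly $p$, and
\begin{equation}\label{eq:main}
(1-\pi_a)^NV_0\le\cV_p(a,N)\le\cV(\cS_{a,N},N)\le(1-\pi_a)^NV_0+\alpha_{a_1}+\frac2{a_1}+(2p-p^2)^{a_2}+3p^{\lfloor a_{D-1}/2\rfloor}.
\end{equation}
Here $(\alpha_n)_{n\in\N}$ is a null sequence that depends only on $p$ and the distribution of $(X,Y)$.
In particular,
\begin{equation}
\sup_{N\in\N}\big|\cV_p(a,N)-(1-\pi_a)^NV_0\big|\to0\qquad\text{as }\min\{a_1,a_2,a_{D-1}\}\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:main} is Proposition~\ref{prop:lower}, and the second holds by definition.

For the third, let the coordinates of $\theta$ be i.i.d.\ with density $p$ on $[-1,0)$ and $1-p$ on $[0,1]$.
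For $\iota\in[0,1]$, multiply all negative coordinates in layers $2,\dots,D$ by $\iota$.
Call the result $\theta^\iota$ and its distribution $Q_\iota$.
For $\iota>0$, this is a product of atomless measures, each of which gives mass $p$ to $(-\infty,0)$.
We have $q(Q_\iota)=p^{|H|}$.
The number $\alpha_{a_1}:=\alpha(Q_\iota)$ does not depend on $\iota$, and it tends to $0$ as $a_1\to\infty$ by Lemma~\ref{lem:approx}.

Consider reachability for $\theta$ in the variant where no neuron of layer $1$ is reachable.
Let $G$ be the event that no coordinate of $\theta$ vanishes, that each of the layers $2,\dots,D-2$ contains a reachable neuron, and that $b_{D-1}$ has a positive coordinate both inside and outside $H$.
By independence and Lemma~\ref{lem:start},
\begin{equation}
\Pm(G)\ge\pi_a^0(1-p^{|H|})^2\ge\big(1-(2p-p^2)^{a_2}-2p^{|H|}\big)\pi_a.
\end{equation}
All entries of $\theta^0$ in layers $2,\dots,D$ are non-negative.
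By induction over the layers, on $G$, the vectors $\zeta_j$ computed from $\theta^0$ are positive at all neurons that are reachable for $\theta$.
Thus $\theta^0$ satisfies \eqref{eq:open} on $G$.
The $\zeta_j$ are continuous in $\iota$, so $\theta^\iota$ satisfies \eqref{eq:open} for all sufficiently small $\iota$.
Lemma~\ref{lem:generic} and Fatou's lemma give $\liminf_{\iota\downarrow0}s(Q_\iota)\ge\Pm(G)$.
Since $\pi_a>0$, we can fix $\iota>0$ such that
\begin{equation}
s(Q_\iota)\ge(1-\delta)\pi_a,\qquad\text{where }\delta=1/a_1+(2p-p^2)^{a_2}+2p^{|H|}.
\end{equation}
Then $(1-s(Q_\iota))^N\le(1-\pi_a)^N+\delta$.
This is trivial if $\delta\ge1$, and otherwise it follows from the convexity of $x\mapsto(1-x)^N$ on $[0,1]$.
Proposition~\ref{prop:upper}, applied to $Q_\iota$ with $\eps=1/a_1$, now provides the scheme $\cS_{a,N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
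By Theorem~\ref{thm:main}, it suffices to find the limit of $(1-\pi)^N$ for $\pi=\pi_{a(W,D)}$.
Since $\Delta_W\to\infty$, Proposition~\ref{prop:rate} gives
\begin{equation}
-\log\pi=(1+o(1))\,D/\Delta_W+o(1).
\end{equation}
In case (i), $\pi\to e^{-c}$.
In case (ii), $N\pi\to0$, so $(1-\pi)^N\to1$.
In case (iii), $N\pi\to\infty$, so $(1-\pi)^N\to0$.
\end{proof}

In the last result, the distribution of the parameters is prescribed, and only the scales in the outer layers may be tuned.
In Setting~\ref{set:nu}, let $\cV_\nu(a,N)$ be the infimum of $\cV(\cS,N)$ over all schemes in which each initial parameter is a positive constant times a $\nu$-distributed variable, the constant being $1$ in layers $3,\dots,D-2$.
All these schemes satisfy the assumption of \cite{CJR} with $p=\nu((-\infty,0))$.

\begin{theorem}\label{thm:fixed}
Assume Setting~\ref{set:nu} and let $\eps>0$.
Let $W\to\infty$, and let $D\ge5$ and $N\ge1$ depend on $W$.
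\begin{enumerate}[\rm(i)]
\item If $D\le(1+\log N)\,e^{(\kappa_--\eps)W^2}$, then $\cV_\nu(a(W,D),N)\to0$.
This is attained by schemes that do not depend on the distribution of $(X,Y)$.
\item If $D\ge(1+\log N)\,e^{(\kappa_++\eps)W^2}$, then $\cV_\nu(a(W,D),N)\to V_0$.
\end{enumerate}
For $\nu=\mathcal N(\mu,\sigma^2)$, both $\kappa_-$ and $\kappa_+$ equal $\mu^2/(2\sigma^2)$.
\end{theorem}

\begin{proof}
The map $S_B$ does not change layers $3,\dots,D-2$.
So Proposition~\ref{prop:upper} and Lemmas~\ref{lem:approx} and~\ref{lem:survive} yield admissible schemes, independent of the distribution of $(X,Y)$, with
\begin{equation}\label{eq:last}
\cV(\cS,N)\le(1-s(Q_\nu))^NV_0+o(1).
\end{equation}
In case (i), Lemma~\ref{lem:survive} with $\eps/2$ gives $s(Q_\nu)\ge(1-o(1))(eN)^{-o(1)}$.
Along subsequences on which $N$ is bounded, $s(Q_\nu)\to1$.
Along subsequences on which $N\to\infty$, we have $Ns(Q_\nu)\to\infty$.
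Either way, the right-hand side of \eqref{eq:last} tends to $0$.

In case (ii), Lemma~\ref{lem:kill} shows for large $W$ and every admissible initial distribution $Q$ that
\begin{equation}
N(1-Q(\fI))\le N\exp\big(-(1+\log N)e^{\eps W^2/2}\big)\le\exp\big(-e^{\eps W^2/2}\big).
\end{equation}
Hence $Q(\fI)^N\to1$ uniformly in $Q$, and Lemma~\ref{lem:trap} gives $\liminf\cV_\nu(a(W,D),N)\ge V_0$.
The matching upper bound follows from \eqref{eq:last}.
\end{proof}

\end{document}
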